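\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\bibpunct[, ]{(}{)}{;}{a}{,}{,}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\om}{\langle\omega\rangle}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Logarithmic conditioning sets for efficient Vecchia inference in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vecchia approximation replaces the density of $n$ observations of a Gaussian process by a product of conditional densities, each given at most $m$ earlier observations. Existing fixed-domain theory in dimension $d$ matches maximum Vecchia-likelihood estimation to exact maximum likelihood when $m$ is of order $\log^d n$, and it requires integer-order covariances, boundary conditioning and a bounded score. We prove that $m=O(\log n)$ suffices in every dimension, without these three requirements, if the conditioning sets contain inputs at every length scale. The result covers Mat\'ern covariances of any smoothness, with variance, smoothness, anisotropy and range all unknown. The Vecchia and exact posteriors also merge in total variation. Conversely, for any ordering and any conditioning sets, root-$n$ estimation of the variance requires $m$ of order $\log n$. We prove this over a class of rough Sobolev covariances in every dimension, and for rough Mat\'ern covariances on the line.
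\end{abstract}

\section{Introduction}

Gaussian processes (GPs) are basic tools in spatial statistics, regression and computer-model emulation. Their covariance parameters are usually fitted by likelihood methods, and one evaluation of the likelihood of $n$ observations takes of order $n^3$ operations.

\citet{Vecchia1988} proposed to order the observations and to condition each one on at most $m$ of its predecessors. The usual choice is the maximum-minimum-distance (maximin) ordering with nearest-neighbor conditioning \citep{Guinness2018,Schafer2021a}. \citet{Stein2004} found, largely through numerical work, that adding some distant observations can make the resulting estimators considerably more efficient.

Fixed-domain theory for the maximum exact-likelihood (ML) estimator is now well developed. After the results of \citet{Zhang2004} and \citet{Kaufman2013} for known Mat\'ern smoothness, \citet{Simas2026} treated unknown smoothness on grids, and \citet{Castruccio2026a} proved efficiency for a broad class of spectral densities and designs. Less is known about the maximum Vecchia-likelihood (MVL) estimator. \citet{Bachoc2020} showed that, on the line, conditioning on a fixed number of neighbors can give a slow rate and a non-Gaussian limit. \citet{Zhang2021} obtained asymptotic normality on the line with $m=n^\epsilon$, under an assumption on prediction errors, and raised the possibility of $m=O(\log n)$. \citet{Szabo2024} studied Vecchia GPs as priors in nonparametric regression.

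The closest work is \citet{Kang2024}. Building on \citet{Schafer2021a,Schafer2021b}, their Proposition 3 states that consistency and asymptotic normality pass from the ML to the MVL estimator for some $m=\Omega(\log^d n)$. The spectral density must be the reciprocal of a polynomial, and the process must be conditioned to vanish outside the domain. Their assumption (A7) also asks for a score whose expected norm is bounded in $n$. This excludes an unknown variance, since the score for the log-variance is distributed as $(\chi^2_n-n)/2$. For processes without boundary conditioning, they leave asymptotic normality as a conjecture.

In this paper, we show that the MVL estimator is asymptotically equivalent to the ML estimator with $m=O(\log n)$ in every dimension. We need no boundary conditioning, no restriction on the smoothness, and no assumption on the score or on the ML estimator. The likelihood is Vecchia's original product of exact conditional densities. Only the conditioning sets are chosen differently, and the same sets serve for all parameter values. We also prove lower bounds of order $\log n$ that apply to all orderings and all conditioning sets.

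Section \ref{sec:vecchia} defines the conditioning sets. Section \ref{sec:asymp} states the results, and Section \ref{sec:disc} discusses their limits. All proofs are in the Supplementary Material.

\section{Gaussian process and multiscale Vecchia approximation}\label{sec:vecchia}

Let $y(\cdot)$ be a zero-mean GP on $\R^d$ with covariance function $K$. We observe $\by=(y_1,\dots,y_n)^\top$, where $y_i=y(x_i)$ and $x_i\in\X$. Let $p_n$ be the density of $\by$ and $\bK_n$ its covariance matrix. Conditioning sets $g(i)\subset\{1,\dots,i-1\}$ define the Vecchia likelihood
\[
\hat p_n(\by)=\prod_{i=1}^n p(y_i\mid \by_{g(i)}),\qquad m=\max_i|g(i)|.
\]
It is a zero-mean Gaussian density, whose covariance matrix we call $\hat\bK_n$. We make two geometric assumptions.
\begin{itemize}
\item[\textbf{(C1)}] Domain: $\X\subset[0,1)^d$ is the closure of a Lipschitz domain.
\item[\textbf{(C2)}] Inputs: For constants $c,C>0$, the inputs are at least $cn^{-1/d}$ apart, and every point of $\X$ is within $Cn^{-1/d}$ of an input. They may depend on $n$. They are in maximin order, so each $x_i$ is a remaining input farthest from $\{x_1,\dots,x_{i-1}\}$.
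\end{itemize}
The first $N$ inputs then satisfy the same two bounds with $N$ in place of $n$ and other constants. Indeed, for $N\ge2$ they are $\delta$-separated and $C\delta$-dense in $\X$, where $\delta=\dist(x_N,\{x_1,\dots,x_{N-1}\})$, and comparing volumes gives $\delta\asymp N^{-1/d}$.

Fix an integer $b\ge2$. The \emph{generation} of index $i$ is $k(i)=\min\{k\ge0:i\le b^{kd}\}$. Put
\[
I_k=\{i\le n:k(i)=k\},\qquad X_k=\{x_i:k(i)\le k\},\qquad k_n=k(n).
\]
Let $\D_k$ be the set of half-open $b$-adic cubes of side $b^{-k}$ that meet $\X$. To each $Q\in\D_k$ we attach a \emph{patch} $Q^+$ with
\[
2Q\cap\X\subset Q^+\subset 3Q\cap\X,
\]
where $2Q$ and $3Q$ are closed concentric dilates. We require $Q^+$ to be a union of convex sets, each containing a ball of radius $c_0b^{-k}$, with $c_0$ depending only on $\X$. For convex $\X$, take $Q^+=3Q\cap\X$. In general, take the union of interior cones of height $cb^{-k}$ with vertices in $2Q\cap\X$. The patch of a cube lies in the patch of its parent.

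Write $Q_k^+(x)$ for the patch of the cube in $\D_k$ that contains $x$, with $Q_k^+(x)=\X$ for $k\le0$. For an integer $J\ge1$, the \emph{multiscale conditioning sets} are
\begin{equation}\label{eq:g}
g(i)=\big\{j<i:\ x_j\in Q^+_{\min\{k(j)-1,\;k(i)-J\}}(x_i)\big\}.
\end{equation}
Thus $x_i$ conditions on all earlier inputs in a patch about $b^J$ times as wide as its own spacing. From each coarser generation it conditions on at most $Cb^d$ further inputs. Hence
\[
m\le C(b^{Jd}+b^dk_n),
\]
which is $O(\log n)$ if $b$ is fixed and $b^{Jd}=O(\log n)$.

These sets are shared within blocks. For $Q\in\D_l$ with ancestors $Q_j\in\D_j$, and for $k\ge l$, define
\[
F(Q)=\bigcup_{j=0}^{l}(X_j\cap Q_{j-1}^+),\qquad F(Q,k)=F(Q)\cup(X_k\cap Q^+),
\]
where $Q_{-1}^+=\X$. A \emph{block} is a set $\{i\in I_k:x_i\in Q\}$ with $Q\in\D_l$ and $l=\max(k-J,0)$. For $i$ in this block, $g(i)$ indexes exactly the points of $F(Q,k)$ that precede $x_i$. One Cholesky factorization therefore gives all conditional densities of a block. If $b^{Jd}\asymp\log n$, there are $O(n/\log n)$ blocks and $\hat p_n$ costs $O(n\log^2n)$ operations. The corresponding cost in \citet{Kang2024} is $O(n\log^{2d}n)$.

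The ingredients of \eqref{eq:g} have precedents. Distant conditioning points are due to \citet{Stein2004}. Coarse points shared along a tree appear in the multi-resolution approximation of \citet{Katzfuss2017}. The pattern is a blocked analogue of the one used by \citet{Schafer2021b} for the Cholesky factor of $\bK_n$, and of the reduced ancestor sets of \citet{Cao2023}. For blocking, see \citet{Stein2004}, \citet{Guinness2018} and \citet{Schafer2021a}.

\section{Asymptotic properties of multiscale Vecchia approximation}\label{sec:asymp}

We first show that logarithmic conditioning sets are sufficient, and then that smaller ones can fail. Throughout, $\nu>0$ is the smoothness, $s=\nu+d/2$, $\om=(1+|\omega|^2)^{1/2}$, and $H^\alpha=H^\alpha(\R^d)$ is the Sobolev space of order $\alpha$.

\subsection{Vecchia approximation with logarithmic conditioning sets}

The first result needs only a weak assumption on $K$.
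\begin{itemize}
\item[\textbf{(C3)}] Sobolev covariance: For some $\epsilon_0>0$, the integral operator $\mathcal K$ with kernel $K$ is bounded from $H^{-s+z}$ to $H^{s+z}$ for $|z|\le\epsilon_0$, and it is invertible for $z=0$.
\end{itemize}
Stationarity is not required. Every stationary covariance with spectral density $f(\omega)\asymp\om^{-2s}$ satisfies (C3). In the model $\sigma^2K$ with $K$ known, the MVL estimator is $\hat\sigma^2=\by^\top\hat\bK_n^{-1}\by/n$.

\begin{proposition}[Stability of multiscale Vecchia approximation]\label{prop:stable}
Assume (C1)--(C3). There is $b_0$ such that, for each $b\ge b_0$, the sets \eqref{eq:g} satisfy
\[
\hat\bK_n^{-1}\preceq C\,\bK_n^{-1}\qquad\text{for all } n \text{ and } J.
\]
Here $b_0$ depends only on $\X$, $\nu$ and the constants in the assumptions, and $C$ depends on these and on $b$. Consequently, $\hat\sigma^2$ is unbiased and asymptotically normal, with variance between $2\sigma^4/n$ and $2C\sigma^4/n$.
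\end{proposition}

Proposition \ref{prop:stable} says that the correlation matrix of the Vecchia residuals has bounded norm. It takes the place of the Kullback--Leibler (KL) bound used by \citet{Kang2024}. Once it holds, the screening effect is needed only in qualitative form, with no rate.

For joint estimation we consider the following family.
\begin{itemize}
\item[\textbf{(C4)}] Parametric model: $K_\theta(x,x')=\int e^{\mathrm{i}\omega\cdot(x-x')}f_\theta(\omega)\,d\omega$, where
\[
f_\theta=\sigma^2\psi_a^{-s/\kappa},\qquad \psi_a=\psi^{(0)}+\sum_{j=1}^qa_j\psi^{(j)},\qquad\theta=(\log\sigma^2,\nu,a).
\]
Here $\psi^{(0)}$ is an even polynomial of degree $2\kappa\ge2$. For $j\ge1$, $\psi^{(j)}$ is a homogeneous polynomial of even degree $2\kappa-\mu_j\le2\kappa$. The top-degree part of $\psi^{(0)}$ and $\psi^{(1)},\dots,\psi^{(q)}$ are linearly independent. The parameter space $\Theta$ is a compact rectangle on which $\nu>0$ and $\psi_a(\omega)\ge c\om^{2\kappa}$. The true value $\theta_0=(\log\sigma_0^2,\nu_0,a_0)$ is an interior point.
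\end{itemize}
The Mat\'ern model is $\psi_a=a_1+|\omega|^2$, with range $a_1^{-1/2}$ and $\mu_1=2$. Here $\sigma^2$ is, up to a factor depending on $\nu$, the usual microergodic parameter. Trace-free quadratic forms $\psi^{(j)}$ add geometric anisotropy, with $\mu_j=0$. Any of $\nu,a_1,\dots,a_q$ may be treated as known, by deleting that coordinate from the statements and proofs. Fixing $s=\kappa$ gives the reciprocal-polynomial densities of \citet{Kang2024}.

The parameters are learned at different rates. Put $h=n^{-1/d}$ and $r_{n,j}^2=\sum_{i\le n}i^{-2\mu_j/d}$. We use the affine coordinates
\[
t(\theta)=\Big(\sqrt n\,\tau,\ \sqrt n\,(\nu-\nu_0),\ \big(r_{n,j}(a_j-a_{0,j})\big)_{j\le q}\Big),\qquad
\tau=\log\frac{\sigma^2}{\sigma_0^2}+2(\nu-\nu_0)\log h .
\]
This is the normalization known for the exact likelihood \citep{Simas2026,Castruccio2026a}. Write $t=(t',t'')$, where $t''$ collects the coordinates with $\mu_j>d/2$. Their factors $r_{n,j}$ stay bounded, and they act as nuisance parameters. The Mat\'ern range belongs to $t''$ for $d\le3$ and to $t'$ for $d\ge4$.

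Under (C4), assumption (C3) holds uniformly on $\Theta$, so one $b_0$ serves for all $\theta$.

\begin{proposition}[Asymptotic equivalence of scores]\label{prop:score}
Assume (C1), (C2) and (C4). Use the sets \eqref{eq:g} with fixed $b\ge b_0$ and with $J=J_n\to\infty$ at any rate. Then
\[
\sup_{\theta\in\Theta}\E_\theta\big|\nabla_t\log\hat p_n(\by;\theta)-\nabla_t\log p_n(\by;\theta)\big|^2\to0 .
\]
\end{proposition}

Let $\hat\theta_n$ and $\hat\theta_{n,m}$ be global maximizers of $p_n$ and $\hat p_n$ over $\Theta$. Let $\mathcal I_n$ be the exact Fisher information matrix for $t'$ at $\theta_0$. The following is our main result.

\begin{proposition}[Asymptotic equivalence of MVL estimation with $m=O(\log n)$]\label{prop:main}
Under the assumptions of Proposition \ref{prop:score}, the eigenvalues of $\mathcal I_n$ are bounded away from $0$ and $\infty$ for large $n$, and the following hold under $P_{\theta_0}$.
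\begin{itemize}
\item[(a)] $t'(\hat\theta_{n,m})-t'(\hat\theta_n)\to0$ in probability, and
\[
\mathcal I_n^{1/2}\,t'(\hat\theta_{n,m})\to\mathcal N(0,\Id)\quad\text{in distribution}.
\]
\item[(b)] For any prior density bounded away from $0$ and $\infty$ on $\Theta$, the total variation distance between the posteriors of $\theta$ based on $\hat p_n$ and on $p_n$ tends to $0$ in probability.
\end{itemize}
In particular, taking $b^{Jd}\asymp\log n$ gives (a) and (b) with $m=O(\log n)$, at a cost of $O(n\log^2n)$ per likelihood evaluation, for every $d$.
\end{proposition}

Part (a) includes the slowly estimable parameters, such as the Mat\'ern range for $d=4$, whose rate is $(\log n)^{-1/2}$. Part (b) includes the nuisance parameters too. The limit law of the ML estimator is essentially known from the work cited above. We derive it along the way, so that no condition on the exact likelihood is left to be checked.

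The Vecchia score has mean zero for every $\theta$, so the negative of its expected derivative is its covariance with the exact score. By Proposition \ref{prop:score}, the Godambe information for $t'$ is therefore $\mathcal I_n+o(1)$. Thus the normal approximation conjectured in Section 3.2 of \citet{Kang2024} holds for the sets \eqref{eq:g}.

\subsection{Vecchia approximation with smaller conditioning sets}

We now allow arbitrary orderings and arbitrary conditioning sets.

\begin{proposition}[Necessity of logarithmic conditioning sets]\label{prop:lower}
Let $0<\nu<\min(1,d/4)$. There is $c_1=c_1(\nu,d)>0$ with the following property. For each $n$, take $cn^{-1/d}$-separated inputs in $[0,1)^d$, any ordering, and any conditioning sets with $m\le c_1\log n$.
\begin{itemize}
\item[(a)] There is a covariance $K$ satisfying (C3), with constants depending only on $\nu$ and $d$, for which $\sqrt n(\hat\sigma^2-\sigma^2)$ is not bounded in probability.
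\item[(b)] If $d=1$ and $K$ is the Mat\'ern covariance with smoothness $\nu$ and unit range, then $\sqrt n\,|\hat\sigma^2-\sigma^2|\to\infty$ in probability.
\end{itemize}
\end{proposition}

For these $\nu$, Propositions \ref{prop:stable} and \ref{prop:lower}(a) show that $\log n$ is the exact order of $m$ needed for root-$n$ estimation throughout the class (C3), in every dimension. Part (b) gives the same order for a single Mat\'ern covariance, even if the ordering and the conditioning sets are tailored to it.

\section{Discussion}\label{sec:disc}

A bounded number of conditioning points per length scale, together with a slowly growing set of near neighbors, makes Vecchia inference on covariance parameters asymptotically exact. The dimension affects the constant in $m=O(\log n)$ but not the power of the logarithm.

The results have limits. They concern the sets \eqref{eq:g}, so they do not settle the conjecture of \citet{Kang2024} for pure nearest-neighbor conditioning. We treat the stationary process itself and not its boundary-conditioned version, and we do not claim that the KL divergence vanishes. The constant $b_0$ is not explicit, and we report no numerical experiments. The covariance in Proposition \ref{prop:lower}(a) is nonstationary, and we do not know whether $\log n$ is necessary for the Mat\'ern family when $d\ge2$. Noisy observations and strongly clustered inputs are not covered.

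\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\Large Supplementary material}\end{center}

\section{Proofs}

\paragraph{Notation.}
Constants $c,C>0$ do not depend on $n$, $J$ or $\theta$. Until $b$ is fixed in the proof of Proposition \ref{prop:stable}, they do not depend on $b$ either. The exact likelihood is the case $J\ge k_n$, so every bound that is uniform in $J$ applies to it.

We write $\|\cdot\|_\alpha$ for the $H^\alpha$ norm. By (C3), the reproducing kernel Hilbert space $\mathcal H$ of $K$ is $H^s$ with an equivalent norm. Plain $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\mathcal H$ or to its dual $\mathcal H'$. For a combination $\lambda$ of point evaluations, $\|\lambda\|^2$ is the variance of $\lambda(y)$. For a finite set $F$, let $R_F$ be the orthogonal projection of $\mathcal H$ onto the functions that vanish on $F$. Let $P_g$ be the orthogonal projection of $\mathcal H'$ onto the span of $\{\delta_{x_j}:j\in g\}$. We write $P_{<i}$ and $P$ when $g$ is $\{1,\dots,i-1\}$ and $\{1,\dots,n\}$. By duality,
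\begin{equation}\label{eq:dual}
\|(\Id-P_g)\lambda\|=\max\{\lambda(v):\ \|v\|\le1,\ v(x_j)=0\text{ for }j\in g\}.
\end{equation}
The conditional variances and normalized residuals are
\[
\hat v_i=\|(\Id-P_{g(i)})\delta_{x_i}\|^2,\qquad \hat e_i=\hat v_i^{-1/2}(\Id-P_{g(i)})\delta_{x_i},
\]
so that $\by^\top\hat\bK_n^{-1}\by=\sum_i\hat e_i(y)^2$. Their exact counterparts are $v_i$ and $e_i$. The $e_i$ are orthonormal, and so are the $\hat e_i$ within one block.

\paragraph{Three standard inequalities.}
Fix non-integers $\alpha_0,\alpha_1$ with $d/2<\alpha_0<s<\alpha_1$ for all $s$ under consideration, and let $\alpha\in[\alpha_0,\alpha_1]$. If the supports of functions $u_j$ have bounded overlap, the description of $H^\alpha$ by finite differences gives
\begin{equation}\label{eq:sum}
\Big\|\sum u_j\Big\|_\alpha^2\le C\sum\|u_j\|_\alpha^2 .
\end{equation}
If $v$ is supported in a ball of radius $r\le C$, scaling gives
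\begin{equation}\label{eq:small}
\|v\|_{\alpha'}\le Cr^{\alpha-\alpha'}\|v\|_\alpha\quad(0\le\alpha'\le\alpha),\qquad \sup|v|\le Cr^\nu\|v\|_s .
\end{equation}
If the Fourier transform $\mathcal Fv$ is supported in $\{|\omega|\le N\}$, and the balls $B$ have radii $\asymp r$ and bounded overlap, the Plancherel--P\'olya inequality gives
\begin{equation}\label{eq:PP}
\sum_B\sup_B|v|^2\le C\max(N,1/r)^d\|v\|_0^2 .
\end{equation}

\paragraph{Resolved balls.}
Let $\mathcal P$ be the space of polynomials of degree less than $\bar\alpha=\lceil\alpha_1\rceil$. A finite set $F$ \emph{resolves} a ball $B$ of radius $r_B$, with constant $C_0$, if either $r_B\ge1/C_0$ or
\[
\sup_B|\pi|\le C_0\max_{F\cap C_0B}|\pi|\qquad\text{for all }\pi\in\mathcal P .
\]
This is the norming-set property of \citet{Jetter1999}, which \citet{Szabo2024} also use for Vecchia approximation. With a larger $C_0$, it passes to balls of radius $\asymp r_B$ within distance $Cr_B$ of $B$. We claim that for $b\ge C_1$, with $C_0$ and $C_1$ independent of $b$,
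\begin{equation}\label{eq:resolve}
F(Q,k)\text{ resolves }B(z,r)\quad\text{if } Q\in\D_l,\ l\le k<k_n,\ z\in Q^+,\ r\ge b^{-k}.
\end{equation}
For $l=0$ this is a statement about $F(Q,k)=X_k$ and all $z\in\X$.

Suppose first that $l<k$ and $r\le b^{-l}$. Put $r'=\max(b^{-k},r/C_1)\le b^{-l}/C_1$. The point $z$ lies in a convex subset of $Q^+$ that contains a ball of radius $c_0b^{-l}$. Contracting towards $z$ gives a ball $B'\subset Q^+$ of radius $c_0C_1r'$ within distance $3\sqrt d\,C_1r'$ of $z$. For large $C_1$, every point of $B'$ is within $Cr'$ of $X_k\cap B'$, and Markov's inequality for polynomials gives $\sup_{B'}|\pi|\le2\max_{X_k\cap B'}|\pi|$. So $X_k\cap Q^+$ resolves $B(z,r)$. For $b^{-j}\le r\le b^{1-j}$ with $1\le j\le l$, the same argument applies to $X_j\cap Q_{j-1}^+$. Radii $r\ge1$ are trivial. This proves \eqref{eq:resolve}.

A \emph{bump} on $B$ is a function $\varphi_B\in C_c^\infty(B)$ whose derivatives of order $j$ are bounded by $C_jr_B^{-j}$.

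\begin{lemma}\label{lem:loc}
Consider a family of balls $B$ with radii $r_B\le C$ and bounded overlap, all resolved by $F$, with bumps $\varphi_B$. There are linear maps $v\mapsto\pi_Bv\in\mathcal P$, depending only on $v|_F$, such that
\[
\sum_B\|\varphi_B(v-\pi_Bv)\|_\alpha^2\le C\|v\|_\alpha^2,\qquad\alpha_0\le\alpha\le\alpha_1 .
\]
If $B\cap F$ is a single point, then $\pi_Bv=v$ at that point. In particular, $\sum_B\|\varphi_Bv\|_\alpha^2\le C\|v\|_\alpha^2$ whenever $v|_F=0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:loc}]
If $r_B\ge1/C_0$, put $\pi_Bv=0$ and $o_B(v)=\sup_B|v|$. Otherwise put $o_B(v)=\inf_{\pi\in\mathcal P}\sup_{C_0B}|v-\pi|$, and let $\pi_B$ interpolate at $\dim\mathcal P$ points of $F\cap C_0B$ that maximize the absolute Vandermonde determinant. The Lagrange polynomials are then bounded by $1$ on $F\cap C_0B$, and hence by $C_0$ on $B$. If $B\cap F$ is a single point, add to $\pi_Bv$ the constant that makes it interpolate there. In all cases $\sup_B|v-\pi_Bv|\le Co_B(v)$.

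By interpolation of linear operators, we may assume $\alpha\in\{\alpha_0,\alpha_1\}$. Let $[v]_{\alpha,B}$ be the Slobodeckij seminorm. On the unit ball, the Bramble--Hilbert lemma \citep{Dupont1980} and Sobolev embedding give $\pi\in\mathcal P$ with $\|v-\pi\|_{H^\alpha(B)}+\sup_B|v-\pi|\le C[v]_{\alpha,B}$. All norms of $\pi-\pi_Bv\in\mathcal P$ are equivalent. After scaling,
\[
\|\varphi_B(v-\pi_Bv)\|_\alpha^2\le C[v]_{\alpha,B}^2+Cr_B^{d-2\alpha}o_B(v)^2 .
\]
The first terms sum to at most $C\|v\|_\alpha^2$, by bounded overlap.

For the second terms, write $v=\sum_{l\ge0}v^{(l)}$, where $v^{(l)}$ has frequencies $2^l\le\om<2^{l+1}$. Consider the balls with $r_B\asymp2^{-j}$, $j\ge0$. Their dilates $C_0B$ also have bounded overlap. For $l\ge j$, and for the large balls, apply \eqref{eq:PP} to $v^{(l)}$. Otherwise use Taylor's formula and apply \eqref{eq:PP} to the derivatives of $v^{(l)}$ of order $\bar\alpha$. This gives
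\[
\Big(\sum_{r_B\asymp2^{-j}}r_B^{d-2\alpha}o_B(v)^2\Big)^{1/2}\le C\sum_l2^{-|j-l|\min(\alpha-d/2,\;\bar\alpha-\alpha)}\|v^{(l)}\|_\alpha .
\]
Young's convolution inequality completes the proof.
\end{proof}

The next lemma says that kriging on the sets $F(Q,k)$ preserves a little extra smoothness. It is essential that its constants do not depend on $b$.

\begin{lemma}\label{lem:reg}
Assume (C1)--(C3) and $b\ge C_1$. There are $\epsilon,C>0$ such that $\|R_Fv\|_{s+\epsilon}\le C\|v\|_{s+\epsilon}$ for every $F=F(Q,k)$ with $k<k_n$. We may take $\epsilon<\min(\nu,\alpha_1-s)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:reg}]
The set $F$ is a union of sets $X_j\cap U$, with $U$ a patch. By \eqref{eq:resolve}, for each such pair $(j,U)$ it resolves $B(z,r)$ whenever $z\in U$ and $r\ge b^{-j}$. Define
\[
\delta(x)=\min\Big\{1,\ \min_{(j,U)}\big(b^{-j}+\dist(x,U)\big)\Big\}.
\]
This function is $1$-Lipschitz, and $F$ resolves $B(x,\delta(x))$ for every $x\in\R^d$. If $z\in X_j\cap U$ and $z'\in X_{j'}\cap U'$ are distinct and $j\le j'$, then $|z-z'|\ge cb^{-j'}\ge c\delta(z')$.

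Cover $\R^d$ by balls $B(x,c'\delta(x))$ with bounded overlap, carrying bumps that sum to one \citep[Section 1.4]{Hormander1983}. For small $c'$, each ball contains at most one point of $F$. Put $\Pi v=\sum_B\varphi_B(v-\pi_Bv)$. Then $\Pi v$ vanishes on $F$, and $\Pi v=v$ if $v|_F=0$. So $\Pi$ is a projection with the same range as $R_F$. By Lemma \ref{lem:loc} and \eqref{eq:sum}, it is bounded on $H^\alpha$ for $\alpha_0\le\alpha\le\alpha_1$.

Call an operator \emph{regular} if it is bounded on $H^{s+z}$ for all real $z$ near $0$, with a uniform bound and a uniform neighborhood. Sums, products and $H^s$-adjoints of regular operators are regular. If $T$ is regular and has a uniformly bounded inverse on $H^s$, then $T^{-1}$ is regular. This is the principle of \citet{Shneiberg1974}, which has a short proof here. Let $\langle D\rangle^z$ be the Fourier multiplier $\om^z$. The operators $T_z=\langle D\rangle^zT\langle D\rangle^{-z}$ on $H^s$ are bounded and analytic in a strip around the imaginary axis. Cauchy's estimate gives $\|T_z-T\|_\op\le C|z|$, and a Neumann series inverts $T_z$ for small $|z|$.

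By (C3), $\mathcal A=\mathcal K\langle D\rangle^{2s}$ is regular and invertible on $H^s$, and $\langle u,v\rangle=\langle\mathcal A^{-1}u,v\rangle_{H^s}$. The $\mathcal H$-adjoint of $\Pi$ is $\Pi^*=\mathcal A\Pi^\dagger\mathcal A^{-1}$, where $\Pi^\dagger$ is the $H^s$-adjoint. So $\Pi^*$ is regular. Since $R_F\Pi=\Pi$ and $R_F\Pi^*=R_F$, we have the formula of \citet{Kerzman1978},
\[
R_F=\Pi(\Id+\Pi-\Pi^*)^{-1}.
\]
The inverse has norm at most one on $\mathcal H$, because $\Pi-\Pi^*$ is skew-adjoint. Hence $R_F$ is regular.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stable}]
Let $T_ku=(\hat e_i(u))_{i\in I_k}$, with Euclidean norm $|T_ku|$.

\emph{Step 1: descent along the tree.} We show that if $0\le j<k\le k_n$ and $u$ vanishes on $X_j$, then
\begin{equation}\label{eq:descent}
|T_ku|\le C_2^{\,k-j+1}\,b^{-(k-1)\epsilon}\|u\|_{s+\epsilon},
\end{equation}
with $C_2$ independent of $b$.

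Let $l=\max(k-J,0)$, so that $l<k$. For $Q\in\D_a$ with $a\le l$, say that $v$ \emph{represents $u$ on $Q$} if $\hat e_i(v)=\hat e_i(u)$ for all $i\in I_k$ with $x_i\in Q$. Two operations preserve this property.
\begin{itemize}
\item[(i)] We may replace $v$ by $R_Fv$ if all these $i$ condition on $F$. Indeed, $\hat e_i$ annihilates $K(\cdot,x)$ for every conditioning point $x$.
\item[(ii)] If $v$ vanishes on $F(Q)$, we may multiply it by a smooth cutoff equal to one on $Q^+$. Indeed, these $\hat e_i$ are supported in $F(Q)\cup Q^+$.
\end{itemize}
Let $\chi_Q$ be a bump equal to one on $3Q$ and supported in $4Q$.

Start at level $a=\min(j,l)$ and put $u_Q=\chi_Qu$ for $Q\in\D_a$. Since $F(Q)\subset X_a\subset X_j$, this represents $u$ on $Q$. By \eqref{eq:resolve} and Lemma \ref{lem:loc}, $\sum_Q\|u_Q\|_{s+\epsilon}^2\le C\|u\|_{s+\epsilon}^2$.

Suppose $u_Q$ has been defined for some $Q\in\D_a$ with $a<l$. All children $Q'$ of $Q$ have the same set $F(Q')=F(Q,a+1)$. Put
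\[
u_{Q'}=\chi_{Q'}R_{F(Q,a+1)}u_Q .
\]
By (i) and (ii), this represents $u$ on $Q'$. By \eqref{eq:resolve} and Lemmas \ref{lem:loc} and \ref{lem:reg}, $\sum_{Q'}\|u_{Q'}\|_{s+\epsilon}^2\le C\|u_Q\|_{s+\epsilon}^2$. We reach level $l$ after fewer than $k-j$ such steps.

For $Q\in\D_l$, put $v=R_{F(Q,k-1)}u_Q$. Take bumps $\varphi_B$ that sum to one on $Q^+$, on balls of radius $\asymp b^{1-k}$ with centers in $Q^+$ and bounded overlap. Then $v'=\sum_B\varphi_Bv$ represents $u$ on $Q$. The residuals of the block are orthonormal. Hence Bessel's inequality, \eqref{eq:sum}, \eqref{eq:small} and the two lemmas give
\[
\sum_{i\in I_k,\,x_i\in Q}\hat e_i(u)^2\le\|v'\|^2\le Cb^{-2(k-1)\epsilon}\sum_B\|\varphi_Bv\|_{s+\epsilon}^2\le Cb^{-2(k-1)\epsilon}\|u_Q\|_{s+\epsilon}^2 .
\]
Summing over $Q$ proves \eqref{eq:descent}.

Put $\gamma=\epsilon/2$, choose $b_0\ge C_1$ with $b_0^\gamma\ge C_2$, and fix $b\ge b_0$. From now on constants may depend on $b$. Then \eqref{eq:descent} becomes
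\begin{equation}\label{eq:descent2}
|T_ku|\le Cb^{-\gamma(k-j)}\,b^{-j\epsilon}\|u\|_{s+\epsilon}\qquad\text{if }u|_{X_j}=0 .
\end{equation}
This also holds for $j=k$, when the left side is zero.

\emph{Step 2: one frequency band.} Let $\|v\|_s=1$, with frequencies $b^a\le\om<b^{a+1}$. Let $\mathcal J_jv$ interpolate $v$ on $X_j$ using disjoint bumps of radius $cb^{-j}$. For $j\le\min(a,k_n)$, \eqref{eq:sum} and \eqref{eq:PP} give
\[
b^{-2j\epsilon}\|\mathcal J_jv\|_{s+\epsilon}^2\le Cb^{2j\nu}\sum_{x\in X_j}|v(x)|^2\le Cb^{-2\nu(a-j)} .
\]
Let $k\ge1$ and $a'=\min(a,k)$, and write
\[
v=\mathcal J_0v+\sum_{j<a'}(\mathcal J_{j+1}-\mathcal J_j)v+(v-\mathcal J_{a'}v).
\]
Every $i\ge2$ conditions on $X_0=\{x_1\}$, so the first term may be replaced by $R_{X_0}\mathcal J_0v$, which Lemma \ref{lem:reg} controls. The $j$th summand vanishes on $X_j$. The last term vanishes on $X_{a'}$. It contributes nothing if $a'=k$, and otherwise its $H^{s+\epsilon}$ norm is at most $Cb^{a\epsilon}$. Since $\gamma<\nu$, \eqref{eq:descent2} gives
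\[
|T_kv|\le C\sum_{j\le a'}b^{-\gamma(k-j)-\nu(a-j)}\le Cb^{-\gamma|k-a|}.
\]
For $k=0$ the same bound follows from $|v(x_1)|\le Cb^{-a\nu}$.

\emph{Step 3: conclusion.} Put $\rho_k=\om b^{-k}$. Splitting a general $u$ into bands and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:key}
|T_ku|^2\le C\int\min(\rho_k,\rho_k^{-1})^\gamma\,\om^{2s}|\mathcal Fu(\omega)|^2\,d\omega .
\end{equation}
Summing over $k$ gives $\sum_i\hat e_i(u)^2\le C\|u\|^2$. Applied to the minimum-norm interpolant of an arbitrary data vector, this is $\hat\bK_n^{-1}\preceq C\bK_n^{-1}$.

Finally, $n\hat\sigma^2/\sigma^2$ is distributed as $\sum_j\lambda_jZ_j^2$, where the $Z_j$ are independent standard normal and the $\lambda_j$ are the eigenvalues of $\hat\bK_n^{-1}\bK_n$. We have $0<\lambda_j\le C$ and $\sum_j\lambda_j=\sum_i\|\hat e_i\|^2=n$. So $n\le\sum_j\lambda_j^2\le Cn$, and Lyapunov's central limit theorem applies.
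\end{proof}

Until the proof of Proposition \ref{prop:lower} we assume (C4). For $\lambda\in\mathcal H'$, let $\tilde\lambda(\omega)=\lambda(e^{\mathrm{i}\omega\cdot x})$ be its Fourier transform, so that $\|\lambda\|^2=\int|\tilde\lambda|^2f_\theta$. Functions of $\omega$ act on $\mathcal H'$ by multiplying $\tilde\lambda$.

The next lemma is a qualitative screening effect in the sense of \citet{Stein2002}, valid up to the boundary. Its proof uses cutoff functions in the manner of \citet{Malqvist2014}.

\begin{lemma}\label{lem:screen}
There is a function $\eta(L)\to0$ as $L\to\infty$, independent of $n$ and $\theta$, with the following property. Let $i\in I_k$, and let $g\subset\{1,\dots,i-1\}$ contain all $j<i$ with $|x_j-x_i|\le Lb^{-k}$. If $\lambda\in\mathcal H'$ is supported in $B(x_i,\sqrt L\,b^{-k})$, then
\[
\|(P_{<i}-P_g)\lambda\|\le\eta(L)\,\|(\Id-P_g)\lambda\| .
\]
In particular, the normalized residual of $\delta_{x_i}$ given $g$ is within $2\eta(L)$ of $e_i$.
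\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:screen}]
We first show that if $u$ is supported in $B(x,r)$ and $w$ vanishes on $B(x,R)$, with $4r\le R\le1$, then
\begin{equation}\label{eq:pseudo}
|\langle u,w\rangle|\le C(r/R)^{s+d/2}\|u\|\|w\| .
\end{equation}
The function $1/f_\theta$ is a symbol of order $2s$. So away from the origin its inverse Fourier transform is a function bounded by $C|z|^{-d-2s}$ \citep[Chapter VI, \S4]{EStein1993}. Take an even $\phi\in C_c^\infty(B(0,1/2))$ with integral one and vanishing moments of orders $1,\dots,\bar\alpha$, and put $\phi_R=R^{-d}\phi(\cdot/R)$. The function $w-\phi_R*w$ vanishes on $B(x,R/2)$. By the Cauchy--Schwarz inequality in frequency, it is bounded by $CR^\nu\|w\|$. Its inner product with $u$ is therefore at most $C\|u\|_{L^1}R^{\nu-2s}\|w\|$, and $\nu-2s=-s-d/2$. Also
\[
|\langle u,\phi_R*w\rangle|=|\langle\phi_R*u,w\rangle|\le\|u\|_{L^1}\|\phi_R\|\|w\|\le C\|u\|_{L^1}R^{-s-d/2}\|w\|.
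\]
Since $\|u\|_{L^1}\le Cr^{s+d/2}\|u\|$ by \eqref{eq:small}, this proves \eqref{eq:pseudo}.

We may assume that $L$ is large. We may also assume $k\ge1$ and $Lb^{-k}<\sqrt d$, since otherwise $P_g=P_{<i}$. Let $N$ be the largest integer with $2^{N^2}\le L^{1/4}$. For $0\le j\le N^2$, put $r_j=2^{j+1}\sqrt L\,b^{-k}$, and let $\chi_j$ be a bump on $B(x_i,2r_j)$ equal to one on $B(x_i,r_j)$. These radii are $O(L^{3/4}b^{-k})$. So by \eqref{eq:resolve} for $X_{k-1}$, the inputs indexed by $g$ resolve these balls.

Let $v$ attain the maximum in \eqref{eq:dual}. Each $\chi_{j+1}-\chi_j$ is a sum of boundedly many bumps of radius $r_j/2$, and all these balls together have bounded overlap. Lemma \ref{lem:loc} gives $\sum_j\|(\chi_{j+1}-\chi_j)v\|^2\le C$. Split the sum into $N$ groups of $N$ consecutive terms. By \eqref{eq:sum}, some $j$ has $\|(\chi_{j+N}-\chi_j)v\|^2\le C/N$.

Put $u=\chi_jv$ and $w=(1-\chi_{j+N})v$. Then $\|u+w\|\le1+CN^{-1/2}$, and \eqref{eq:pseudo} gives $|\langle u,w\rangle|\le C2^{-N}\|u\|\|w\|$. Hence $\|u\|\le1+CN^{-1/2}$. The function $u$ vanishes at all of $x_1,\dots,x_{i-1}$, and $\lambda(u)=\lambda(v)$. By \eqref{eq:dual},
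\[
\|(\Id-P_g)\lambda\|\le(1+CN^{-1/2})\|(\Id-P_{<i})\lambda\| .
\]
Pythagoras' theorem gives the claim with $\eta(L)=CN^{-1/4}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:score}]
\emph{Step 1: the score.} Fix a coordinate of $t$. Let $\partial$ be the derivative in that coordinate, and let $A=\partial\log f_\theta$. The unnormalized residual $\lambda=(\Id-P_{g(i)})\delta_{x_i}$ satisfies $\langle\lambda,\delta_{x_j}\rangle=0$ for $j\in g(i)$. Differentiating gives $\partial\lambda=-P_{g(i)}A\lambda$ and $\partial\hat v_i=\langle\lambda,A\lambda\rangle$. Therefore
\[
\hat w_i:=-\partial\hat e_i=\big(P_{g(i)}+\tfrac12\hat e_i\otimes\hat e_i\big)A\hat e_i,\qquad
\partial\log\hat p_n=\sum_i\big\{\hat e_i(y)\hat w_i(y)-\langle\hat e_i,\hat w_i\rangle\big\}.
\]
Let $\hat E,\hat W:\R^n\to\mathcal H'$ have columns $\hat e_i$ and $\hat w_i$. Let $E,W$ be their exact versions. A subscript $k$ keeps only the columns in $I_k$. Proposition \ref{prop:stable} says that $\|\hat E\|_\op\le C$. The two scores are centered Gaussian quadratic forms, so it suffices to prove the Hilbert--Schmidt bound
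\begin{equation}\label{eq:goal}
\eta_n:=\sup_\theta\|\hat E\hat W^*-EW^*\|_\HS\to0 .
\end{equation}

\emph{Step 2: frequency truncation.} For the three types of coordinate, $A$ equals
\[
n^{-1/2},\qquad -n^{-1/2}\kappa^{-1}\log(h^{2\kappa}\psi_a),\qquad -r_{n,j}^{-1}(s/\kappa)\,\psi^{(j)}/\psi_a .
\]
In the first two cases put $\mu=0$ and $\bar A=n^{-1/2}(1+|\log(h\om)|)$. In the third put $\mu=\min(\mu_j,d/2+\gamma/4)$ and $\bar A=r_{n,j}^{-1}\om^{-\mu}$. The $\omega$-derivatives of $A$ of order $l\ge0$ are bounded by $C_l\bar A\om^{-l}$. Let $\beta_k$ be the value of $\bar A$ at $\om=b^k$. Then
\begin{equation}\label{eq:beta}
\sum_{k\le k_n}\beta_k^2b^{kd}\le C,\qquad \bar A\le\beta_k\rho_k^{-\mu}(1+|\log\rho_k|).
\end{equation}

Apply \eqref{eq:key} to two functions that equal $e^{\mathrm{i}\omega\cdot x}$ on $X_k$. The first is $e^{\mathrm{i}\omega\cdot x}$ times a fixed cutoff, whose $H^{s+\gamma/2}$ norm is at most $C\om^{s+\gamma/2}$. The second is $\mathcal J_ke^{\mathrm{i}\omega\cdot x}$, whose $H^s$ norm is at most $Cb^{ks}$. We obtain
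\begin{equation}\label{eq:env}
f_\theta(\omega)\sum_{i\in I_k}|\hat e_i(e^{\mathrm{i}\omega\cdot x})|^2\le C\min(\rho_k^\gamma,\rho_k^{-2s}),
\end{equation}
and the same bound for the $e_i$.

Let $\zeta$ be smooth with values in $[0,1]$, equal to one on $[1/N,N]$ and supported in $[1/(2N),2N]$. Put $\zeta_k=\zeta(\rho_k)$ and $A_k=\zeta_kA$. Define $\hat w_i',w_i',\hat W',W'$ by using $A_k$ in place of $A$ for $i\in I_k$. The set $\{2^j\le\rho_k<2^{j+1}\}$ has volume at most $C2^{jd}b^{kd}$. So \eqref{eq:beta} and \eqref{eq:env} give
\[
\|\hat W-\hat W'\|_\HS^2+\|W-W'\|_\HS^2\le C\sum_{|j|\ge\log_2N-1}(1+|j|)^2\,2^{j(d-2\mu)}\min(2^{j\gamma},2^{-2js}).
\]
The full series converges, because $2\mu<d+\gamma$ and $2s>d$. Hence the right side tends to zero as $N\to\infty$, uniformly in $n$ and $\theta$. The same computation without truncation gives
\begin{equation}\label{eq:Wbound}
\|\hat W\|_\HS+\|W\|_\HS\le C .
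\end{equation}

\emph{Step 3: $\|\hat W-W\|_\HS\to0$.} Fix $N$. For $i\in I_k$, the set $g(i)$ contains all earlier inputs within $b^{J-k}/2$ of $x_i$. So $\max_i\|\hat e_i-e_i\|\to0$ by Lemma \ref{lem:screen}.

The multiplier $A_k$ is convolution with a kernel bounded by $C_N\beta_kb^{kd}(1+b^k|x|)^{-d-1}$. Truncate this kernel at radius $Lb^{-k}$, and replace $e_i$ by the normalized residual given the earlier inputs within $Lb^{-k}$ of $x_i$. This shows that $A_ke_i$ is within $C_N\beta_k(\eta(L)+1/L)$ of a functional supported in $B(x_i,2Lb^{-k})$, of norm at most $C_N\beta_k$. Apply Lemma \ref{lem:screen} to that functional, with $b^J/2$ in place of $L$. Letting $n\to\infty$ and then $L\to\infty$, we find $\|(P_{<i}-P_{g(i)})A_ke_i\|=o(\beta_k)$, uniformly in $i$ and $\theta$. Now
\[
\hat w_i'-w_i'=\big(P_{g(i)}+\tfrac12\hat e_i\otimes\hat e_i\big)A_k(\hat e_i-e_i)-(P_{<i}-P_{g(i)})A_ke_i+\tfrac12(\hat e_i\otimes\hat e_i-e_i\otimes e_i)A_ke_i ,
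\]
and each term is $o(\beta_k)$. By \eqref{eq:beta}, $\|\hat W'-W'\|_\HS\to0$. Letting $N\to\infty$ proves the claim.

\emph{Step 4: $\|(\hat E-E)W^*\|_\HS\to0$.} By Step 2 we may replace $W$ by $W'$. By \eqref{eq:key}, the operator with columns $(1-\zeta_{k(i)})(\hat e_i-e_i)$ has norm at most $CN^{-\gamma/2}$. Its contribution is therefore small for large $N$, by \eqref{eq:Wbound}. For fixed $N$, the supports of the $\zeta_k$ have bounded overlap. So the remaining part satisfies
\[
\Big\|\sum_k\zeta_k(\hat E_k-E_k)(W_k')^*\Big\|_\HS^2\le C_N\sum_k\|\hat E_k-E_k\|_{S_4}^2\|W_k'\|_{S_4}^2,
\]
where $S_4$ is the Schatten $4$-norm. We have
\[
\|\hat E_k-E_k\|_{S_4}^4\le\|\hat E_k-E_k\|_\op^2\|\hat E_k-E_k\|_\HS^2=o(b^{kd})
\]
uniformly in $k$. In the basis $(e_j)$, the matrix of $W_k'$ is the strictly upper triangular part of $E^*A_kE_k$ plus half its diagonal. Triangular truncation is bounded on $S_4$ by a constant independent of the matrix size \citep[Matsaev's theorem; see][Chapter III]{Gohberg1970}. Hence $\|W_k'\|_{S_4}\le C_N\beta_kb^{kd/4}$. The sum is therefore $o(1)\sum_k\beta_k^2b^{kd}=o(1)$.

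Since $\hat E\hat W^*-EW^*=\hat E(\hat W-W)^*+(\hat E-E)W^*$, Steps 3 and 4 prove \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Let $\ell=\log\{p_n(\by;\theta)/p_n(\by;\theta_0)\}$, and define $\hat\ell$ from $\hat p_n$ in the same way. Probabilities and expectations refer to $\theta_0$. From now on $A_j$ and $\bar A_j$ denote the functions $A$ and $\bar A$ of the previous proof for the coordinate $t_j$.

Summing \eqref{eq:env} over $k$ gives
\begin{equation}\label{eq:G}
f_\theta\sum_i|\tilde e_i|^2\le CG,\qquad G(\omega)=(1+h\om)^{-2s}.
\end{equation}
Thus every unit vector $\lambda$ in the range of $P$ has $|\tilde\lambda|^2f_\theta\le CG$. Splitting the integral at a large power of $n$ shows that $\int\log\om\,|\tilde\lambda|^2f_\theta\le C\log n$. So the derivative of $\log\|\lambda\|^2$ is $O(\log n)$ in $\nu$ and $O(1)$ in the other components of $\theta$. It follows that
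\begin{equation}\label{eq:loewner}
\bK_n(\theta_1)\preceq\exp\{C|\theta_1-\theta_2|+C|\nu_1-\nu_2|\log n\}\,\bK_n(\theta_2),\qquad\theta_1,\theta_2\in\Theta .
\end{equation}

\emph{Step 1: localizing the smoothness.} We have $v_i\asymp\hat v_i\asymp i^{-2\nu/d}$. For the lower bound, use a bump at $x_i$ in \eqref{eq:dual}. For the upper bound, use \eqref{eq:dual}, \eqref{eq:resolve}, Lemma \ref{lem:loc} with a single ball, and \eqref{eq:small}.

Put $u=2(\nu-\nu_0)(\log n)/d$ and $Y(\theta)=\by^\top\hat\bK_n(\theta)^{-1}\by$. Then
\[
2\hat\ell\le nu+Cn+Y(\theta_0)-Y(\theta).
\]
By Proposition \ref{prop:stable}, $Y(\theta_0)\le Cn$ with probability tending to one. For $i>n/2$, the residual $\hat e_i(y)$ computed at $\theta$ is conditionally normal given $y_1,\dots,y_{i-1}$. Its conditional variance is $v_i(\theta_0)/\hat v_i(\theta)\ge ce^u$. A normal variable $Z$ with variance at least one has $\E e^{-Z^2}\le3^{-1/2}$. Hence $\E\exp\{-Y(\theta)/(ce^u)\}\le3^{-n/4}$, and
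\[
\Pr\{Y(\theta)\le ce^un/8\}\le e^{-n/8}.
\]
By Proposition \ref{prop:stable}, \eqref{eq:Wbound} and \eqref{eq:loewner}, $|\nabla_\theta Y|\le n^C\,\by^\top\bK_n(\theta_0)^{-1}\by$. Also $e^u\ge n^{-C}$. A union bound over a grid of polynomial size shows that, with probability tending to one, $2\hat\ell\le n(u+C-ce^u)$ on all of $\Theta$. The same holds for $\ell$. So for a large constant $M$, with probability tending to one,
\begin{equation}\label{eq:far}
\max(\ell,\hat\ell)\le-n\quad\text{outside}\quad\Theta_n=\{\theta\in\Theta:|\nu-\nu_0|\le M/\log n\}.
\end{equation}

\emph{Step 2: separation within $\Theta_n$.} In this step $\mathcal H'$, $P$ and $G$ refer to $\theta_0$. We write $f_0=f_{\theta_0}$ and $s_0=\nu_0+d/2$. Put $\Phi=f_\theta/f_0-1$. The matrix
\[
\bM=\bK_n(\theta_0)^{-1/2}\bK_n(\theta)\bK_n(\theta_0)^{-1/2}-\Id
\]
represents $P\Phi P$ in an orthonormal basis. We claim that for large $n$,
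\begin{equation}\label{eq:sep}
c|t|-C\le\|\bM\|_\HS\le C|t|\qquad\text{on }\Theta_n .
\end{equation}
On the convex set $\Theta_n$ we have $f_\theta/f_0\le C\Gamma$, where $\Gamma=(1+h\om)^{2M/\log n}$. Hence
\begin{equation}\label{eq:Phi}
|\Phi|+\om|\nabla_\omega\Phi|\le C\Gamma\sum_j|t_j|\bar A_j .
\end{equation}
Since $\int\Gamma^2\bar A_j^2G\le C$ for large $n$, \eqref{eq:G} gives $\|\Phi P\|_\HS\le C|t|$. This proves the upper bound.

For the lower bound we test against localized Fourier coefficients, which are also the tool of \citet{Castruccio2026b}. Fix a smooth $\phi$ supported in the interior of $\X$, with $\int|\tilde\phi|^2=1$. For $0<\delta<1/2$, let $\Xi=\{\xi\in2\pi\mathbb Z^d:|\xi|\le\delta/h\}$. Let $\Lambda$ map $\mathbb C^\Xi$ into the complexification of $\mathcal H'$, with columns
\[
\lambda_\xi(v)=f_0(\xi)^{-1/2}\int v(x)\phi(x)e^{-\mathrm{i}\xi\cdot x}\,dx .
\]
Below, $c$ and $C$ do not depend on $\delta$, and $o(1)$ is for fixed $\delta$.

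Parseval's identity for Fourier series gives $\|\Lambda\|_\op\le C$. If $v$ vanishes at all inputs, then \eqref{eq:resolve}, Lemma \ref{lem:loc} and \eqref{eq:small} give $\|v\|_{L^2(\X)}\le Ch^{s_0}\|v\|$. Hence $\|(\Id-P)\Lambda\|_\op\le C\delta^{s_0}$ for large $n$. The rapid decay of $\tilde\phi$ gives $f_0\sum_\xi|\tilde\lambda_\xi|^2\le CG$, so $\|\Phi\Lambda\|_\HS\le C|t|$. Therefore
\[
\|\Lambda^*\Phi\Lambda-\Lambda^*P\Phi P\Lambda\|_\HS=\|\Lambda^*(\Id-P)\Phi\Lambda+\Lambda^*P\Phi(\Id-P)\Lambda\|_\HS\le C\delta^{s_0}|t| .
\]
By \eqref{eq:Phi}, the diagonal entries of $\Lambda^*\Phi\Lambda$ are
\[
\int\Phi(\omega)\frac{f_0(\omega)}{f_0(\xi)}|\tilde\phi(\omega-\xi)|^2d\omega=\Phi(\xi)+O\Big(\langle\xi\rangle^{-1}\sum_j|t_j|\bar A_j(\xi)\Big).
\]
Each $\bar A_j$ is bounded in $\ell^2(\Xi)$, and those belonging to $t'$ tend to zero pointwise. Also $|t''|\le C$. So the error has $\ell^2(\Xi)$ norm at most $o(1)|t|+C$, and
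\begin{equation}\label{eq:test}
C\|\bM\|_\HS\ge\|\Phi\|_{\ell^2(\Xi)}-(C\delta^{s_0}+o(1))|t|-C .
\end{equation}

To bound $\Phi$ from below, put $\varrho=\kappa^{-1}\log(h^{2\kappa}\psi_{a_0})$. Then
\[
\log(f_\theta/f_0)=\tau-(\nu-\nu_0)\varrho-(s/\kappa)\log(\psi_a/\psi_{a_0}).
\]
All three terms are bounded on $\Xi$ for $\theta\in\Theta_n$. Hence
\[
|\Phi|\asymp\big|\psi_a/\psi_{a_0}-\exp\{\kappa(\tau-(\nu-\nu_0)\varrho)/s\}\big|\qquad\text{on }\Xi .
\]
Expand the exponential to first order in $(\nu-\nu_0)\varrho$. The remainder has $\ell^2(\Xi)$ norm at most $C\sqrt n(\nu-\nu_0)^2=o(1)|t|$. The terms of $\psi_a/\psi_{a_0}-1$ with $\mu_j>d/2$ have bounded norm. What is left is a linear combination of
\[
n^{-1/2},\qquad n^{-1/2}\varrho,\qquad r_{n,j}^{-1}\psi^{(j)}/\psi_{a_0}\quad(\mu_j\le d/2),
\]
with a coefficient vector of length $\asymp|t'|$.

Let $\psi_*$ be the top-degree part of $\psi_{a_0}$. By Riemann summation, the Gram matrix of these functions in $\ell^2(\Xi)$ converges to a matrix with two diagonal blocks; the entries between the blocks are $O((\log n)^{-1/2})$. Up to fixed positive scalings, the first block is the Gram matrix of $1$, $\log\psi_*$ and the $\psi^{(j)}/\psi_*$ with $\mu_j<d/2$ in $L^2(B(0,\delta))$. The second is the Gram matrix of the $\psi^{(j)}/\psi_*$ with $\mu_j=d/2$ on the unit sphere. Both families are linearly independent, by (C4) and because $\log\psi_*$ is not rational. Rescaling $B(0,\delta)$ to the unit ball shows that the smallest eigenvalue of the limit is at least $c\delta^d/\log^2\delta$. Thus
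\[
\|\Phi\|_{\ell^2(\Xi)}\ge\big(c\delta^{d/2}/|\log\delta|-o(1)\big)|t|-C .
\]
Since $s_0>d/2$, a small fixed $\delta$ in \eqref{eq:test} proves \eqref{eq:sep}.

By \eqref{eq:loewner}, the eigenvalues of $\Id+\bM$ lie in a fixed compact subset of $(0,\infty)$. So the KL divergence $-\E\ell$ is comparable to $\|\bM\|_\HS^2$, and
\begin{equation}\label{eq:KL}
c|t|^2-C\le-\E\ell\le C|t|^2\qquad\text{on }\Theta_n .
\end{equation}

\emph{Step 3: uniform comparison.} Each $t$-derivative of $\hat\ell-\ell$ has the form $\by^\top\mathbf S\by-\tr\{\mathbf S\bK_n(\theta)\}$. By \eqref{eq:goal} and \eqref{eq:loewner}, $\|\bK_n(\theta_0)^{1/2}\mathbf S\bK_n(\theta_0)^{1/2}\|_\HS\le C\eta_n$ on $\Theta_n$, where $\eta_n\to0$ is now the maximum over the coordinates. The mean of this derivative is at most $C\eta_n\|\bM\|_\HS\le C\eta_n|t|$ in absolute value. Its centered part is a Gaussian quadratic form, so it has $L^r$ norm at most $C_r\eta_n$ for every $r<\infty$. By \eqref{eq:Wbound}, the centered derivatives of $\ell$ have $L^r$ norm at most $C_r$.

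We use the following form of Kolmogorov's chaining bound \citep[Theorem 2.2.4]{vdV1996}. Let $Z$ be a continuous process on a subset of $\{|t|\le R\}$ containing $0$, with $Z(0)=0$ and $\|Z(t)-Z(\bar t)\|_{L^r}\le\eta|t-\bar t|$ for some $r>\dim t$. Then $\E\sup|Z|\le C\eta R$. For fixed $\eta$ and $R$, such processes are uniformly equicontinuous in probability.

Apply this to the centered processes with $R=1,2,4,\dots$, and sum. We obtain
\begin{equation}\label{eq:unif}
\E\sup_{\Theta_n}\frac{|\hat\ell-\ell|}{1+|t|^2}\le C\eta_n\to0,\qquad
\E\sup_{\Theta_n}\frac{|\ell-\E\ell|}{1+|t|^{3/2}}\le C .
\end{equation}
Together with \eqref{eq:KL}, this gives
\begin{equation}\label{eq:tail}
\max(\ell,\hat\ell)\le-c|t|^2+O_P(1)\qquad\text{uniformly on }\Theta_n .
\end{equation}
Both functions vanish at $\theta_0$. So by \eqref{eq:far} and \eqref{eq:tail}, $t(\hat\theta_n)$ and $t(\hat\theta_{n,m})$ are $O_P(1)$.

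\emph{Step 4: local expansion.} Fix $R$. For large $n$, every $(t',t'')$ with $|t'|\le R$ and admissible $t''$ corresponds to a point of $\Theta_n$. The limits in this step are uniform over these points.

For a coordinate $t_j$ of $t'$, let $\bN_j(t)=\partial\bM/\partial t_j$, which represents $P(f_\theta/f_0)A_jP$. By the bound preceding \eqref{eq:loewner}, its operator norm is $O(n^{-1/2}\log n)$ for the first two coordinates. For the others it is $O(\sup\bar A_j)$. In all cases $\|\bN_j(t)\|_\op\to0$.

The multiplier of $\bN_j(t)-\bN_j(0)$ is bounded by $C\Gamma\bar A_j\sum_l|t_l|\bar A_l$. We have $\int\Gamma^2\bar A_j^2\bar A_l^2G\to0$ for every $l$. If $t_l$ belongs to $t'$, this holds because $\bar A_l\le o(1)\{1+\log(1+h\om)\}$. If $t_l$ belongs to $t''$, it holds because $\bar A_l\le\om^{-d/2}$ and $\bar A_j\to0$ on bounded sets. By \eqref{eq:G}, $\|\bN_j(t)-\bN_j(0)\|_\HS\to0$. Hence
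\begin{equation}\label{eq:Mlin}
\Big\|\bM(t',t'')-\bM(0,t'')-\sum_jt'_j\bN_j(0)\Big\|_\HS\to0 .
\end{equation}
Recall that $(\mathcal I_n)_{jl}=\frac12\tr\{\bN_j(0)\bN_l(0)\}$. Taking $t''=0$ and $|t'|$ large in \eqref{eq:sep} and \eqref{eq:Mlin} proves the eigenvalue bounds for $\mathcal I_n$.

Next, $\tr\{\bN_j(0)\bM(0,t'')\}\to0$. Indeed, the multiplier of $\bM(0,t'')$ is $O(\om^{-\mu})$ for some $\mu>d/2$. By \eqref{eq:G}, the frequencies $|\omega|\le N$ contribute a matrix of trace norm at most $C_N$. The rest has Hilbert--Schmidt norm tending to zero as $N\to\infty$. Since $\|\bN_j(0)\|_\op\to0$ and $\|\bN_j(0)\|_\HS\le C$, the claim follows.

With $\bz=\bK_n(\theta_0)^{-1/2}\by$ and $\bC_j=(\Id+\bM)^{-1}\bN_j(t)(\Id+\bM)^{-1}$, we have
\[
\partial\ell/\partial t_j=\tfrac12(\bz^\top\bC_j\bz-\tr\bC_j)-\tfrac12\tr(\bC_j\bM).
\]
Here $\|\bC_j-\bN_j(t)\|_\HS\le C\|\bM\|_\HS\|\bN_j(t)\|_\op\to0$. Put $\Delta_{n,j}=\frac12\{\bz^\top\bN_j(0)\bz-\tr\bN_j(0)\}$. The preceding estimates show that $\nabla_{t'}\ell-\Delta_n+\mathcal I_nt'\to0$ in $L^2$. Integrating in $t'$ gives
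\begin{equation}\label{eq:LAN}
\ell(t',t'')=\ell(0,t'')+\Delta_n^\top t'-\tfrac12(t')^\top\mathcal I_nt'+o_P(1).
\end{equation}
By the equicontinuity in Step 3, the supremum of the remainder is also $o_P(1)$. By \eqref{eq:unif}, $\hat\ell(t',t'')$ equals the same right side.

\emph{Step 5: conclusion.} Compare each maximizer $(t',t'')$ with $(\mathcal I_n^{-1}\Delta_n,t'')$ in \eqref{eq:LAN}. This shows that both $t'(\hat\theta_n)$ and $t'(\hat\theta_{n,m})$ equal $\mathcal I_n^{-1}\Delta_n+o_P(1)$. Since $\|\bN_j(0)\|_\op\to0$, Lyapunov's theorem and the Cram\'er--Wold device give $\mathcal I_n^{-1/2}\Delta_n\to\mathcal N(0,\Id)$. This proves (a).

For (b), the total variation distance is at most $C\int|e^{\hat\ell}-e^\ell|\,dt\big/\int e^\ell\,dt$, with integrals over $t(\Theta)$. The set $t(\Theta_n)\cap\{|t|\le1\}$ has volume bounded below. So by \eqref{eq:KL} and \eqref{eq:unif}, the denominator is bounded away from zero in probability. In the numerator, the region $|t|\le R$ contributes $o_P(1)$, by \eqref{eq:unif} and \eqref{eq:tail}. The rest of $t(\Theta_n)$ contributes at most $O_P(1)\int_{|t|>R}e^{-c|t|^2}dt$. By \eqref{eq:far}, the complement of $t(\Theta_n)$ contributes at most $n^Ce^{-n}$ with probability tending to one. Let $n\to\infty$ and then $R\to\infty$.
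\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
We apply the residuals to the constant function $1$. Under (C3), a fixed cutoff function interpolates the vector $\mathbf 1$, so $\mathbf 1^\top\bK_n^{-1}\mathbf 1\le C$. The largest eigenvalue of $\hat\bK_n^{-1}\bK_n$ therefore satisfies $\lambda_1\ge c\sum_i\hat e_i(1)^2$. In the representation $\sum_j\lambda_jZ_j^2$ of $n\hat\sigma^2/\sigma^2$, condition on all $Z_j$ with $j\ge2$. This gives
\[
\Pr\{\sqrt n\,|\hat\sigma^2/\sigma^2-1|\le L\}\le C(L\sqrt n/\lambda_1)^{1/2}.
\]
So it suffices to show, for some $\delta>0$, that
\begin{equation}\label{eq:leak}
n^{-1}\sum_i\hat e_i(1)^2\ge n^{-1/2+\delta},
\end{equation}
along a subsequence for (a) and for all large $n$ for (b).

\emph{Part (a).} We choose the covariance at random. Take $\phi\in C_c^\infty$ equal to one on $[0,1]^d$, and put $\phi_{k,z}=2^{-k\nu}\phi(2^k(\cdot-z))$ for $k\ge0$ and $z\in2^{-k}\mathbb Z^d$. Let $K_0$ be the Mat\'ern covariance with smoothness $\nu$, and set
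\[
K(x,x')=K_0(x,x')+\sum_{k,z}\vartheta_{k,z}\,\phi_{k,z}(x)\phi_{k,z}(x'),
\]
where the $\vartheta_{k,z}$ are independent and uniform on $[0,1]$. For $\alpha>0$, smooth atoms satisfy
\[
\Big\|\sum c_{k,z}\phi_{k,z}\Big\|_\alpha^2\le C_\alpha\sum2^{2k(\alpha-s)}c_{k,z}^2,
\]
with no moment conditions \citep{Frazier1985}. This bound and its dual give the boundedness in (C3). Invertibility holds because $K-K_0$ is positive semidefinite. The constants do not depend on $\vartheta$.

Fix $i$. Let $z_0=x_i$, and let $z_1,\dots,z_{m'}$ be its conditioning points, where $m'\le m$. Put $\delta_j=\dist(z_j,\{z_0,\dots,z_{j-1}\})$ and define
\[
D=\det\big[\,1,K(z_l,z_1),\dots,K(z_l,z_{m'})\big]_{l=0}^{m'},\qquad D_0=\det\big[K(z_l,z_j)\big]_{l,j=0}^{m'} .
\]
Taking Schur complements gives $\hat e_i(1)=\hat v_i^{1/2}D/D_0$. By separation and \eqref{eq:dual}, $\hat v_i\ge cn^{-2\nu/d}$. Since $\nu<1$, Sobolev embedding gives $\|\delta_x-\delta_{x'}\|\le C|x-x'|^\nu$. Writing $D_0$ as a product of conditional variances, we get $D_0\le C^{m'+1}\prod_j\delta_j^{2\nu}$.

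For each $j\ge1$, choose one of the functions $\phi_{k,z}$, call it $\phi_j$, that vanishes at $z_0,\dots,z_{j-1}$ and has $\phi_j(z_j)\ge c\delta_j^\nu$. These functions are distinct. Let $\vartheta_j$ be their coefficients, and condition on all other coefficients. Each $\vartheta_j$ enters the matrix through a rank-one term, so $D$ is affine in each $\vartheta_j$. Only $m'$ columns depend on $K$. So the coefficient of $\vartheta_1\cdots\vartheta_{m'}$ is the value of $D$ for the kernel $\sum_j\phi_j\otimes\phi_j$. That matrix is a product of two triangular matrices, and the coefficient is $\prod_j\phi_j(z_j)^2\ge c^{m'}\prod_j\delta_j^{2\nu}$.

For real $\alpha\ne0$ and $\beta$, we have $\int_0^1|\alpha\vartheta+\beta|^{-1/2}d\vartheta\le3|\alpha|^{-1/2}$. Integrating over $\vartheta_1,\dots,\vartheta_{m'}$ in turn gives
\[
\E|\hat e_i(1)|^{-1/2}\le C'C^{m}n^{\nu/(2d)},
\]
where $C$ depends only on $\nu$ and $d$. By Jensen's inequality for $x\mapsto x^{-1/4}$ and Markov's inequality, \eqref{eq:leak} fails with probability at most $C'C^{m}n^{\nu/(2d)-1/8+\delta/4}$. Since $\nu<d/4$, this is $O(n^{-c})$ if $c_1$ and $\delta$ are small. By the Borel--Cantelli lemma, almost every $K$ satisfies \eqref{eq:leak} for all large $n$ of the form $2^l$.

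\emph{Part (b).} Translate so that $x_i=0$, and let $F\subset[-1,1]$ be the set of conditioning points. If $F$ is empty, then $\hat e_i(1)$ is a positive constant. Otherwise let $r_0=\dist(0,F)\ge c/n$. Let $u$ be one minus the kriging interpolant of the constant $1$ from $F$. Then $\hat e_i(1)=u(0)\hat v_i^{-1/2}$ and $\hat v_i\le Cr_0^{2\nu}$. We show that
\begin{equation}\label{eq:escape}
u(0)\ge e^{-C(m+1)}r_0^{2\nu}.
\end{equation}
This gives $\hat e_i(1)^2\ge ce^{-Cm}n^{-2\nu}$. Since $\nu<1/4$, \eqref{eq:leak} follows for small $c_1$. The bound \eqref{eq:escape} is analogous to lower bounds for harmonic measure on finite lattice sets \citep{Calvert2023}.

Here $s=\nu+1/2<1$. Subordination of the heat semigroup shows that $\mathcal L=(1-d^2/dz^2)^s$ has the form
\[
\mathcal Lw(z)=w(z)+\mathrm{p.v.}\!\int\{w(z)-w(z')\}\,\mathsf j(z-z')\,dz',
\]
where $0<\mathsf j(z)\le C|z|^{-1-2s}$ for all $z\ne0$, and $\mathsf j(z)\ge c|z|^{-1-2s}$ for $|z|\le12$. Hence $\mathcal Lw<0$ at any negative global minimum near which $w$ is smooth. Write $K(z)=K(z,0)$. Then $\mathcal LK=0$ away from the origin, so $\mathcal Lu=1$ off $F$. Since $u=0$ on $F$ and $u\to1$ at infinity, the minimum principle gives $u\ge0$.

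Let $\bar u(R)$ be the average of $u$ over $[R,2R]$. Comparing $u$ with small multiples of unit bumps centered in $[4,8]$ gives $\bar u(4)\ge c$. For $R\le4$, we have
\[
\mathcal L(u1_{(-R,R)})\ge cR^{-2s}\bar u(R)\qquad\text{on }(-R/2,R/2)\setminus F .
\]
Let $U$ be an open subset of $(-R/2,R/2)\setminus F$. Let $w$ be bounded, continuous and smooth in $U$, with $w\le0$ off $U$ and $\mathcal Lw\le\beta$ on $U$ for some $\beta>0$. The minimum principle then gives
\begin{equation}\label{eq:barrier}
u\ge c\beta^{-1}R^{-2s}\bar u(R)\,w\qquad\text{on }U .
\end{equation}
We use two choices of $w$.

First, suppose $(z-r,z+r)\subset(-R/2,R/2)\setminus F$. A bump on this interval has $\mathcal Lw\le Cr^{-2s}$, so
\begin{equation}\label{eq:one}
u(z)\ge c(r/R)^{2s}\bar u(R).
\end{equation}

Second, suppose $F$ has no point with $r\le|z|<R$, where $r\le R/64$. Take $U=\{r<|z|<R/2\}$ and $w(z)=\chi(z/R)\{K(r)-K(z)\}$. Here $0\le\chi\le1$ is smooth, equal to one on $[-1/4,1/4]$ and supported in $(-1/2,1/2)$. On $(0,8]$ we have $-K'(z)\asymp z^{2\nu-1}$ and $|K''(z)|\le Cz^{2\nu-2}$. In particular $w\le0$ off $U$. For $z\in U$ with $|z|\le R/8$, the identity $\mathcal LK=0$ gives
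\[
\mathcal Lw(z)\le K(r)+C\int_{|z'|\ge R/4}|z'|^{2\nu-1-2s}dz'\le CR^{2\nu-2s}.
\]
For $|z|\ge R/8$ the same bound follows from $|w|\le CR^{2\nu}$ on $\R$ and $|w''|\le CR^{2\nu-2}$ on $\{|z'|\ge R/16\}$. Since $w\ge cr^{2\nu}$ on $[4r,8r]$, \eqref{eq:barrier} gives
\begin{equation}\label{eq:gap}
\bar u(4r)\ge c(r/R)^{2\nu}\bar u(R).
\end{equation}

Now put $R_k=4^{1-k}$ and $V_k=R_k^{-2\nu}\bar u(R_k)$, so that $V_0\ge c$. Let $m_k$ be the number of points of $F$ in the shell $R_{k+1}\le|z|<R_k$. At least half of $[R_k/4,R_k/2]$ lies at distance $cR_k/(m_k+1)$ or more from $F$ and from the endpoints. So \eqref{eq:one} gives
\[
V_{k+1}\ge c(m_k+1)^{-2s}V_k .
\]
Together with \eqref{eq:gap}, this shows that $V_k$ loses at most one constant factor over any run of empty shells, however long. There are at most $m$ nonempty shells and at most $m+1$ such runs, and $\prod_k(m_k+1)\le e^m$. Hence $V_k\ge e^{-C(m+1)}$ for all $k$. Choose $k$ with $r_0/4<R_k\le r_0$, and apply \eqref{eq:one} with $z=0$, $R=R_k$ and $r=R_k/2$. This proves \eqref{eq:escape}.
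\end{proof}

\end{document}
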